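# Motif Size Thresholds for Finding Planted Blocks as Strong Communities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhao, Al-Bashabsheh and Chan associate a dendrogram of strong communities with every convex game. We determine how much local structure the game must use before both blocks of a two-block planted partition graph on $n$ nodes appear in that dendrogram. A game has order $k$ if it is a sum of convex games, each involving at most $k$ nodes and depending only on the subgraph they induce. Nonnegative motif counts have this form, and the original graphical games have order two. For fixed edge probabilities $0<q<p<1$, the least sufficient order is $\log_\Lambda n+O(\log\log n)$, where $\Lambda=\max\{p/q,(1-q)/(1-p)\}$. For fixed $p/q>1$ and $\log^8 n\le d=np\le n/2$, it is $\exp(\Theta(\log\log n+\log n/\log d))$, and this lower bound extends down to $d=\log n$. The lower bounds assume that each summand is convex, and we show that this assumption cannot be dropped.

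**Keywords:** convex games; community detection; planted partition; network motifs; lower bounds

## 1. Introduction

A basic test of a community detection method is whether it finds the blocks planted in a random graph. For two blocks, with edge probability $a\log n/n$ inside and $b\log n/n$ across, polynomial-time algorithms recover the blocks exactly when $\sqrt a-\sqrt b>\sqrt2$ [1].

Zhao, Al-Bashabsheh and Chan [2] defined strong communities through the core of a convex game. These communities form a unique dendrogram, and they include small cliques that modularity merges because of its resolution limit [3]. Any supermodular characteristic function may be used, so the method can incorporate interactions among many nodes. Its authors regard running time as its main limitation. We ask how far its *accuracy* can be improved by choosing a richer game.

Limits on the scale of detectable communities are known for particular objectives, including cut clustering [4], multiresolution modularity [5], and the methods with a "field-of-view limit" studied in [6]. A common way to enrich an objective is to replace edges by motifs [7,8] or by submodular hyperedges [9]. The closest earlier analysis is that of Tsourakakis et al. [8], who showed that triangle weights sharpen a planted partition and that thresholding them can recover it. Centered motif counts also give recovery guarantees [10]. Those works analyze chosen motifs, and we know of no earlier recovery threshold for strong communities.

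We optimize over all games that are sums of convex terms on $k$-node subgraphs. With edge probability $p$ inside the blocks and $q<p$ across, the results are as follows.

- For fixed $k$ and $p<1$, the threshold for making both blocks strong communities is $q\asymp n^{-1/(k-1)}$. Cliques attain it.
- For fixed $0<q<p<1$, the required $k$ is logarithmic, and we find the leading constant. With bounded $k$, any two disjoint strong communities get a constant fraction of the nodes wrong, with high probability.
- For fixed $p/q$ and polylogarithmic $np\ge\log^8n$, the required $k$ is $n^{\Theta(1/\log\log n)}$.

The scale $\exp(\log n/\log d)$ in our sparse bounds also appears in the Sherali–Adams hierarchy for max-cut [11,12], where O'Donnell and Schramm [12] use bundles of paths. We do not use those results. Our sparse lower bound relabels percolation clusters, in the spirit of Edwards and Sokal [13]. Our sparse construction combines path counting, as in Massoulié [14], with repeated amplification reminiscent of Valiant [15].

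Section 2 recalls strong communities, and Section 3 defines the order of a game. Section 4 gives the lower bounds and Section 5 the matching constructions. Section 6 discusses their scope, and Section 7 concludes. Proofs are in Appendix A.

## 2. Cooperative Game

A convex game on a finite set $V$ is a supermodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$. By [2] (Theorem 1), the strength of $C\subseteq V$ with $|C|>1$ is

$$\sigma(C)=\min_{\emptyset\ne B\subsetneq C}\frac{g(C)-g(B)}{|C\setminus B|}.\tag{1}$$

We take (1) as the definition. Let $\mathcal C_\alpha(V)$ be the collection of inclusion-wise maximal sets $C$ with $|C|>1$ and $\sigma(C)>\alpha$. A *strong community* is a member of $\mathcal C_\alpha(V)$ for some $\alpha$. Every proper superset of a strong community therefore has strictly smaller strength.

For $U\subseteq V$, the *cut function* of $g$ on $U$ is

$$\kappa(B):=g(U)-g(B)-g(U\setminus B),\qquad B\subseteq U.\tag{2}$$

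It is nonnegative, and it measures the worth lost by splitting $U$.

Logarithms are natural unless a base is shown, and "whp" means with probability $1-o(1)$ as $n\to\infty$.

## 3. Problem Formulation

Let $V=\{1,\dots,n\}$ and $0<q<p<1$. Give the nodes independent uniform labels $x_v\in\{\pm1\}$, and let $V_+$ and $V_-$ be the resulting blocks. The graph $G$ contains each pair independently, with probability $p$ if the labels agree and $q$ otherwise. Its adjacency entries are $a_{uv}$. Put

$$d:=np,\qquad \Lambda:=\max\Big\{\frac pq,\ \frac{1-q}{1-p}\Big\}.$$

**Definition 1.** For $2\le k\le n$, a *rule of order $k$* specifies a convex game $h_{S,H}$ on $S$ for every $S\subseteq V$ with $|S|\le k$ and every graph $H$ on $S$. It assigns to $G$ the convex game

$$g_G(B):=\sum_{|S|\le k}h_{S,G[S]}(B\cap S).\tag{3}$$

The terms may depend on $n,p,q$ and on the names of the nodes. Their magnitudes are unrestricted, and they need not be efficiently computable.

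**Example 1.** The graphical game of [2] (Equation (46)) has order two for every balancing factor $\beta$. An edge contributes $2\beta$ when both ends are in $B$ and $-(1-\beta)$ when exactly one is.

The number of copies inside $B$ of a $k$-node motif, induced or not, has order $k$. So does the negative of the number of copies cut by $B$, and so does any nonnegative combination of such games.

**Definition 2.** A rule *recovers the blocks* if $V_+$ and $V_-$ are both strong communities of $g_G$. Let $k^*=k^*(n,p,q)$ be the least order of a rule that does so with probability at least $1/2$. The *error* of an ordered pair of disjoint sets $(C_+,C_-)$ is

$$n-|C_+\cap V_+|-|C_-\cap V_-|.$$

Thus the error counts both misplaced and omitted nodes.

## 4. Main Results

### 4.1. The Cut Between Strong Communities

Two disjoint strong communities must be cheaper to separate than a single node.

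**Lemma 1.** *Let $C_1,C_2$ be disjoint strong communities of a convex game, and let $\kappa$ be its cut function on $C_1\cup C_2$. For some $i\in\{1,2\}$,*

$$\kappa(C_1)<\kappa(\{v\})\quad\text{for all }v\in C_i.\tag{4}$$

**Proof.** See Appendix A.1. □

**Example 2.** For the graphical game in Example 1, $\kappa$ is twice the edge cut, whatever the value of $\beta$. Lemma 1 then allows fewer than $|C_1|+|C_2|$ edges between $C_1$ and $C_2$.

Fix $p$ and $q$. Disjoint sets of sizes $s\ge t\ge(24/q)\log n$ are joined by at least $qst/2>s+t$ edges, except with probability $e^{-qst/8}\le n^{-3s}$. There are at most $n^{2s}$ pairs of these sizes. Hence whp, for all $\beta$ at once, the smaller of any two disjoint strong communities has $O(\log n)$ nodes.

To handle arbitrary convex terms, we compare their cut functions with those of weighted stars.

**Lemma 2.** *Let $\kappa$ be the cut function of a convex game on $S$, and let $v\in S$. There are weights $z_{vu}\ge0$, $u\in S\setminus\{v\}$, such that for every $B\subseteq S$,*

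$$\sum_u z_{vu}=\kappa(\{v\}),\qquad \sum_{u:\ |B\cap\{u,v\}|=1}z_{vu}\le\kappa(B).\tag{5}$$

*In particular, $\kappa(B)+\kappa(B\triangle\{v\})\ge\kappa(\{v\})$.*

**Proof.** See Appendix A.2. □

### 4.2. Lower Bounds on the Order

The first bound holds at every density and covers approximate recovery.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<q<p<1$, take any rule of order $k$, and put $M=k\Lambda^{k-1}$. With probability at least $1-c^{-1}e^{-cn/M}$, every pair of disjoint strong communities has error greater than*

$$\frac{cn}{M\log M}.$$

*In particular, if $M=o(n)$, the rule recovers the blocks with probability $o(1)$.*

**Proof.** See Appendix A.3. □

The proof uses the fact that a term survives the move of one node to the other block with probability at least $\Lambda^{1-k}$. In a sparse graph, moving a whole neighborhood disturbs even fewer terms, which gives a much larger bound.

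**Theorem 2.** *Fix $p/q>1$. There is a constant $c>0$, depending only on $p/q$, such that if $\log n\le d\le n^{o(1)}$, every rule of order at most $\exp(c\log n/\log d)$ recovers the blocks with probability $o(1)$.*

**Proof.** See Appendix A.4. □

**Example 3.** Let $p=100\log n/n$ and $q=\log n/n$. Exact recovery is possible in polynomial time [1]. By Theorem 2, every rule of polylogarithmic order fails whp.

## 5. Construction of Games

Our constructions have the form

$$g(B)=\sum_{\{u,v\}\subseteq B}w_{uv}(G).\tag{6}$$

This has order $k$ whenever each $w_{uv}$ is a sum of nonnegative functions of subgraphs $G[S]$ with $u,v\in S$ and $|S|\le k$. We use the following deterministic criterion, in which all estimates are uniform.

**Lemma 3.** *Let $g$ have the form (6) with nonnegative weights. Suppose that $|V_\pm|\ge n/3$, that the total weight between the blocks is $o(n)$, and that in each block $C$:*

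1. *all weights are $O(1)$;*
2. *every node has weighted degree $(1+o(1))|C|$ within $C$;*
3. *$g(B)\le|B|^2/2+o(n^2)$ for all $B\subseteq C$.*

*Then, for large $n$, $\mathcal C_\alpha(V)=\{V_+,V_-\}$ for some $\alpha$.*

**Proof.** See Appendix A.5. □

Conditions 1–3 hold, in particular, if all weights inside the blocks are $1+o(1)$.

### 5.1. Dense Graphs

Complete bipartite motifs and cliques show that the exact-recovery bound of Theorem 1 is tight in two regimes.

**Theorem 3.**

1. *For fixed $0<q<p<1$,*
$$k^*=\log_\Lambda n+O(\log\log n),$$
*and some rule of order $\log_\Lambda n+O(\log\log n)$ recovers the blocks whp.*
2. *Fix $k\ge2$ and $0<p<1$, and let $q=q(n)\in(0,p)$. If $nq^{k-1}\to\infty$, every rule of order $k$ fails to recover the blocks whp. If $nq^{k-1}\to0$, they are recovered whp by (6), with $w_{uv}$ the number of $k$-cliques containing $u$ and $v$.*

**Proof.** See Appendix A.6. □

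**Example 4.** For $k=2$, the clique rule is the game of [2] with $\beta=1$, up to scale. For fixed $p$, its threshold $q\asymp1/n$ is optimal among all rules of order two. Triangles raise the threshold to $q\asymp1/\sqrt n$, and no rule of order three improves this scale.

### 5.2. Sparse Graphs

Paths of length $O(\log n/\log d)$ carry a weak signal about whether their ends share a block. We amplify it using only sums and products with nonnegative coefficients.

**Theorem 4.** *Fix $p/q>1$, and let $\log^8n\le d\le n/2$. Some rule of order $\exp(O(\log n/\log d))\log n$ recovers the blocks whp. Moreover,*

$$\log k^*=\Theta\Big(\log\log n+\frac{\log n}{\log d}\Big),$$

*with constants depending only on $p/q$.*

**Proof.** See Appendix A.7. □

## 6. Discussions

Any lower bound must restrict the game, since an unrestricted characteristic function could encode the output of another recovery algorithm. Our restriction is that the game is a sum of local *convex* terms. Locality alone is insufficient.

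**Example 5.** Fix $p$ and $q$, and use (6) with $w_{uv}=\big(\sum_{y\ne u,v}a_{uy}a_{yv}-npq\big)^4$. The game is convex. It expands into terms on at most six nodes, but these terms have both signs. By Hoeffding's inequality, whp the weights are $(1+o(1))(n(p-q)^2/2)^4$ inside the blocks and $O(n^2\log^2n)$ across. After rescaling, Lemma 3 gives recovery. Thus six-node terms with cancellation achieve what takes logarithmic order without it.

Our lower bounds concern two disjoint communities that both appear in the dendrogram. They do not exclude finding just one block as a strong community, or recovering the blocks by further processing of the dendrogram. They also bound order rather than running time.

Three gaps remain. The constants in the sparse exponent do not match. For $\log n\le d<\log^8n$, we prove only the lower bound. We also do not show that the error bound in Theorem 1 is tight at intermediate orders.

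## 7. Conclusions

For games assembled from convex motif terms, strong communities face a statistical limit that faster computation cannot remove. Two planted blocks both appear only if their cut is smaller than the cut of a single node. Achieving this takes motifs on $\log_\Lambda n+O(\log\log n)$ nodes for fixed $p$ and $q$. For fixed $p/q$ and polylogarithmic $d\ge\log^8n$, it takes motifs on $n^{\Theta(1/\log\log n)}$ nodes.

## Appendix A

### Appendix A.1

**Proof of Lemma 1.** Let $U=C_1\cup C_2$, $\alpha=\sigma(U)$ and $f(B)=\alpha|B|-g(B)$. The function $f$ is submodular. Since $\alpha<\sigma(C_i)$,

$$f(C_i)<f(B)\qquad\text{for }\emptyset\ne B\subsetneq C_i.$$

By (1), $U$ minimizes $f$ over its nonempty subsets, and so does some proper subset $B$. If $B$ met $C_i$ without containing it, then

$$f(B\cup C_i)\le f(B)+f(C_i)-f(B\cap C_i)<f(B),$$

which is impossible. So $B$ is one of the two communities, say $C_1$, and $f(C_1)=f(U)$. For $v\in C_2$,

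$$\kappa(C_1)=f(C_2)<f(\{v\})\le f(\{v\})+f(U\setminus\{v\})-f(U)=\kappa(\{v\}).$$

The other case is symmetric because $\kappa(C_1)=\kappa(C_2)$. □

### Appendix A.2

**Proof of Lemma 2.** Call the game $h$, and write $h(u\mid P)=h(P\cup\{u\})-h(P)$. Order $S\setminus\{v\}$, let $P_u$ be the set of predecessors of $u$, and put

$$z_{vu}=h(u\mid P_u\cup\{v\})-h(u\mid P_u)\ge0.$$

The sum over $u$ telescopes to $\kappa(\{v\})$.

For the inequality, assume by symmetry that $v\in B$, and let $D=S\setminus B$. For $u\in D$, supermodularity gives

$$z_{vu}\le h\big(u\mid B\cup(P_u\cap D)\big)-h(u\mid P_u\cap D).$$

Summed over $D$, the right side telescopes to $\kappa(B)$. The last assertion follows because exactly one of $B$ and $B\triangle\{v\}$ separates any given $u$ from $v$. □

### Appendix A.3

The terms in (3) can be arbitrarily large, so comparing expectations is not enough. We compare truncations at all scales.

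**Lemma A1.** *Let $(b_i,y_i)$ be finitely many independent pairs of bounded nonnegative random variables. Let $0<\gamma\le1$, and suppose that*

$$\mathbb E\min\{1,y_i/s\}\ge\gamma\,\mathbb E\min\{1,b_i/s\}\quad\text{for all }i\text{ and }s>0.$$

*For $\lambda>0$, the probability that some $s>0$ satisfies*

$$\sum_i y_i\le s\quad\text{and}\quad\sum_i\min\{1,b_i/s\}\ge\lambda\tag{A1}$$

*is at most $4e^{-\gamma\lambda/8}$.*

**Proof.** A sum $Z$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Put $Z_s=\sum_i\min\{1,b_i/s\}$ and $Z_0=|\{i:b_i>0\}|$.

If $\mathbb EZ_0\le\lambda/4$, the probability is at most $\Pr(Z_0\ge\lambda)\le e^{-\lambda/2}$. Otherwise, by continuity, choose $t>0$ with $\mathbb EZ_t=\lambda/4$. If (A1) holds with $s\ge t$, then $Z_t\ge\lambda$, which has probability at most $e^{-\lambda/2}$. If it holds with $s<t$, then $\sum_i\min\{1,y_i/t\}\le1$. This sum has mean at least $\gamma\lambda/4$, so that event has probability at most $e^{1-\gamma\lambda/8}$. □

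**Proof of Theorem 1.** Fix a pattern $\pi\in\{1,-1,0\}^V$. Put $C_\pm=\{v:\pi_vx_v=\pm1\}$ and $U=\{v:\pi_v\ne0\}$. Given the labels, every pair of disjoint sets arises from some pattern, and its error is $|\{v:\pi_v\ne1\}|$.

Let $\kappa_S$ be the cut function of $h_{S,G[S]}$ on $S\cap U$, extended to subsets of $V$ by intersection. Then $\kappa=\sum_S\kappa_S$ is the cut function of $g_G$ on $U$. Let $\mathcal E_\pi$ be the event that

$$W:=\{v:\kappa(\{v\})>\kappa(C_+)\}$$

has at least $n/4$ elements.

*Step 1: A fixed test set.* For $T\subseteq V$ and $v\in T$, define

$$b_v=\sum_{S:\,S\cap T=\{v\}}\kappa_S(\{v\}),\qquad y_v=\sum_{S:\,S\cap T=\{v\}}\kappa_S(C_+).$$

Then $\sum_{v\in T}y_v\le\kappa(C_+)$. Condition on the labels and edges within $V\setminus T$. The pair $(b_v,y_v)$ now depends only on $x_v$ and the edges from $v$ to $V\setminus T$, so these pairs are independent.

Generate each such edge by comparing an independent uniform variable with $p$ or $q$. Reverse $x_v$ while keeping the uniform variables, and call the resulting value $y_v'$. It has the same distribution as $y_v$. Given the original label and edges, each pair of nodes keeps its edge status independently, with probability $1$, $q/p$ or $(1-p)/(1-q)$. Hence each $G[S]$ is unchanged with conditional probability at least $\Lambda^{1-k}$.

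Let $\tilde b_v\le b_v$ be the part of $b_v$ coming from unchanged subgraphs. For $v\in U$, Lemma 2 gives $y_v+y_v'\ge\tilde b_v$, while $b_v=0$ for $v\notin U$. When $b_v>0$, we have $\min\{1,\tilde b_v/s\}\ge(\tilde b_v/b_v)\min\{1,b_v/s\}$. Therefore

$$2\,\mathbb E\min\{1,y_v/s\}\ge\mathbb E\min\{1,\tilde b_v/s\}\ge\Lambda^{1-k}\,\mathbb E\min\{1,b_v/s\}.$$

Apply Lemma A1 with $\gamma=\Lambda^{1-k}/2$ and $\lambda=n/(24k)$. For every $T$, (A1) has a solution with probability at most $4e^{-n/(384M)}$.

*Step 2: A random test set.* Fix an outcome $(x,G)$ in $\mathcal E_\pi$, and put $s=\min_{v\in W}\kappa(\{v\})>\kappa(C_+)$. Include each node in $T$ independently with probability $1/k$, and set

$$Z=\sum_{v\in W\cap T}\frac{b_v}{\kappa(\{v\})}\le\sum_{v\in T}\min\{1,b_v/s\}.$$

Then

$$\mathbb EZ\ge\frac{|W|}{k}\Big(1-\frac1k\Big)^{k-1}\ge2\lambda,\qquad \mathbb EZ^2\le\mathbb E|T|^2\le2(n/k)^2.$$

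By the Paley–Zygmund inequality, $Z\ge\lambda$ with probability at least $1/1152$, and then (A1) holds. Averaging Step 1 over $T$ gives

$$\Pr(\mathcal E_\pi)\le4608\,e^{-n/(384M)}.$$

*Step 3: All patterns.* Let $\eta=c/(M\log M)$. At most $(2e/\eta)^{\eta n}$ patterns have error at most $\eta n$. Since $M\ge2$, a small absolute $c$ ensures that $\eta\le1/12$ and $\eta\log(2e/\eta)\le1/(768M)$.

Both blocks have at least $n/3$ nodes except with probability $2e^{-n/18}$. In that case, a pair with error at most $\eta n$ has $|C_\pm|\ge n/4$. If both sets are strong communities, Lemma 1 implies $\mathcal E_\pi$. The union bound is $4610e^{-n/(768M)}$, which proves the theorem for small $c$. □

### Appendix A.4

**Proof of Theorem 2.** Put

$$\rho=1-\frac q{2p},\qquad R=\Big\lfloor\frac{\log n}{20\log d}\Big\rfloor,\qquad L=\lceil n^{1/20}\rceil,\qquad\varepsilon=\frac{(1-\rho)^2}8.$$

Here $R\to\infty$ and $R=o(\log n)$. It suffices to treat $k\le\rho^{-R/2}$, for which $k=n^{o(1)}$ and $k\rho^R\to0$.

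*Step 1: Typical graphs.* Whp both blocks have at least $n/3$ nodes and all degrees are at most $10d$. Balls of radii $R$ and $2R$ then have at most $2n^{1/10}$ and $2n^{1/5}$ nodes, respectively.

Also, whp any two nodes are joined by at most two paths of length at most $R$. Indeed, the union of three such paths is connected and has at least two cycles. It therefore contains a path on some $j\le3R$ nodes together with an extra edge from each end to the path. The expected number of these configurations is at most $\sum_{j\le3R}j^2n^jp^{j+1}=o(1)$.

Let $\mathcal E$ be the event that these properties hold and the rule recovers the blocks. We show that $\Pr(\mathcal E)=o(1)$.

Let $\kappa$ be the cut function of $g_G$ on $V$, and fix weights $z^{S,H}_{vu}$ from Lemma 2 for every $h_{S,H}$. On $\mathcal E$, Lemma 1 provides a block $W$ with $m:=\min_{v\in W}\kappa(\{v\})>\kappa(V_+)$. Summing (5) over $S$ and $v\in S$ gives

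$$\Phi:=\sum_S\ \sum_{v,u\in S:\ x_v\ne x_u}z^{S,G[S]}_{vu}\le k\,\kappa(V_+)<km.\tag{A2}$$

*Step 2: Partial exposure.* Generate $G$ as $G_0\cup G_1$. The graph $G_0$ contains every pair independently with probability $q$. Independently, $G_1$ contains every pair with equal labels with probability $r=(p-q)/(1-q)$. Given $(x,G)$, the edges of $G$ belong to $G_1$ independently, each with probability at most $r/p\le\rho$ for large $n$.

Choose independent uniform nodes $v_1,\dots,v_L$. Let $B_i$ and $B_i^\circ$ be the $G_1$-balls about $v_i$ of radii $R$ and $R-1$. Let $N_i\supseteq B_i$ be the $G$-ball of radius $R$, and put $B=\bigcup_iB_i$. Expose the following data $\mathcal Y$:

- the nodes $v_i$, the graph $G_0$, and the labels outside $B$;
- the $G_1$-status of each pair that meets $\bigcup_iB_i^\circ$ or lies outside $B$.

Let $G^*\subseteq G$ consist of the exposed edges. Every other edge of $G$ meets some sphere $B_i\setminus B_i^\circ$. Define

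$$b_i=\sum_{S\ni v_i}\ \sum_{u\in S\setminus B}z^{S,G^*[S]}_{v_iu}.$$

Let $J=\lceil\varepsilon L/4\rceil$, and let $s$ be the $J$-th largest $b_i$. The sets $B_i$ and the numbers $b_i$ and $s$ are determined by $\mathcal Y$.

*Step 3: On $\mathcal E$, whp $s\ge\varepsilon m$.* Fix $(x,G)$ in $\mathcal E$. Whp at least $L/4$ of the $v_i$ lie in $W$. The $N_i$ are disjoint except with probability $2L^2n^{-4/5}=o(1)$.

For $v_i\in W$, give the pair $(S,u)$ mass $z^{S,G[S]}_{v_iu}/\kappa(\{v_i\})$. By (5), the total mass is one. Define:

- $\xi_i$, the mass of pairs for which $u\notin B_i$ and $S$ misses $B_i\setminus B_i^\circ$;
- $\zeta_i$, the mass of pairs for which $S$ meets some $N_j$ with $j\ne i$.

A pair counted by $\xi_i$ but not by $\zeta_i$ has $u\notin B$ and $G^*[S]=G[S]$. Hence $b_i\ge m(\xi_i-\zeta_i)$. Since $\mathbb E\sum_i\zeta_i\le2kL^2n^{-9/10}=o(1)$, whp every $\zeta_i$ is at most $\varepsilon$.

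Now condition on the $v_i$. A node $u\ne v_i$ lies outside $B_i$ if the first edges of its at most two short paths from $v_i$ are absent from $G_1$. This has probability at least $(1-\rho)^2$. Any given node lies on the sphere with probability at most $2\rho^R$. Thus

$$\mathbb E\xi_i\ge8\varepsilon-2k\rho^R\ge4\varepsilon,\qquad\text{so}\qquad\Pr(\xi_i\ge2\varepsilon)\ge2\varepsilon.$$

When the $N_i$ are disjoint, the $\xi_i$ are independent. So whp at least $J$ of them are at least $2\varepsilon$, and $s\ge\varepsilon m$.

*Step 4: Whp $\Phi\ge Js/12$.* Apart from an event of probability $o(1)$, $\mathcal E$ implies that the $B_i$ are disjoint, $|B|\le n^{1/5}$, and $|\sum_{u\notin B}x_u|\le n^{3/5}$. These three properties depend only on $\mathcal Y$. Condition on any value of $\mathcal Y$ that has them, without conditioning on $\mathcal E$.

The labels are constant on each $B_i$. The exposed statuses determine which pairs are exposed. Hence each of the $2^L$ possible labelings has conditional probability proportional to $(1-r)^t$, where $t$ counts the exposed nonedges of $G_1$ with equal labels. Between labelings, $t$ varies by at most $|B|n^{3/5}+|B|^2=o(1/r)$. Each labeling therefore has probability $(1+o(1))2^{-L}$.

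For each of the $J$ largest $b_i$, at least one choice of $x_{v_i}$ puts half or more of $b_i$ on nodes $u$ with the opposite label. Whp at least $J/3$ of these indices receive such a label. The corresponding terms $z^{S,G^*[S]}_{v_iu}$ total at least $Js/6$.

Given $\mathcal Y$ and all labels, each unexposed pair belongs to $G_1$ with probability at most $r$. So $G[S]\ne G^*[S]$ with probability at most $k^2r=o(1)$. By Markov's inequality, whp at least half of this total comes from sets with $G[S]=G^*[S]$. Those terms occur in $\Phi$, so $\Phi\ge Js/12$.

Combining Steps 3 and 4 with (A2), we find that $\mathcal E$ implies $k>\varepsilon J/12$, outside an event of probability $o(1)$. That inequality is false for large $n$. □

### Appendix A.5

**Proof of Lemma 3.** Let $C$ be a block, put $N=|C|$, and let $K\ge1$ be a constant bounding its weights. By condition 2, $\rho_C:=g(C)/(N-1)=(1/2+o(1))N$. We claim that

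$$g(B)\le\rho_C(|B|-1)\qquad\text{for }\emptyset\ne B\subseteq C.\tag{A3}$$

Write $b=|B|$. If $b\le N/(2K)$, then $g(B)\le N(b-1)/4$. If $N/(2K)<b\le3N/4$, condition 3 gives $g(B)\le(3/8+o(1))N(b-1)$. If $b>3N/4$, sum the degrees over $C\setminus B$ and apply the previous cases to that set:

$$g(C)-g(B)=(1+o(1))N(N-b)-g(C\setminus B)\ge(5/8-o(1))N(N-b)\ge\rho_C(N-b).$$

This proves (A3), and hence $\sigma(C)\ge\rho_C$.

Now let $C$ be the block with smaller $\rho_C$. If $D$ meets both blocks, put $B=D\cap C$. Then

$$\sigma(D)\le\frac{g(D)-g(D\setminus B)}{|B|}\le\frac{\rho_C(|B|-1)+o(n)}{|B|}<\rho_C.$$

Any $\alpha<\rho_C$ sufficiently close to $\rho_C$ has the required property. □

### Appendix A.6

**Proof of Theorem 3.** Both lower bounds follow from Theorem 1. In part 1, $k\le\log_\Lambda n-2\log_\Lambda\log n$ implies $M=o(n)$. In part 2, $M=O(q^{1-k})$.

*Construction for part 1.* Work in $G$ if $\Lambda=p/q$, and in its complement otherwise. The two edge probabilities are then $b$ and $\Lambda b$, in some order, for a constant $b>0$. Put

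$$s=\lceil\log_\Lambda\log n\rceil+2,\qquad K=\lceil\log_\Lambda(2^sn\log n)\rceil.$$

Let $N(T)$ be the number of common neighbors of $T$, and define

$$w_{uv}=\sum_{T\ni u,v,\ |T|=s}N(T)^K.$$

Expanding the power shows that the order is at most $s+K=\log_\Lambda n+O(\log\log n)$.

By Hoeffding's inequality and a union bound, whp every $s$-set $T$, with $j=|T\cap V_+|$, satisfies

$$N(T)=\big(1+O(n^{-1/3})\big)\frac n2\,b^s\big(\Lambda^j+\Lambda^{s-j}\big).$$

Thus all sets $T$ inside a single block have the same value of $N(T)^K$, up to a factor $1+o(1)$. For $0<j<s$,

$$\frac{\Lambda^j+\Lambda^{s-j}}{1+\Lambda^s}\le\frac{1+\Lambda^{2-s}}{\Lambda}\le\frac{1+1/\log n}{\Lambda}.$$

A set meeting both blocks therefore contributes only $O(\Lambda^{-K})=O(1/(2^sn\log n))$ times as much.

If $u$ and $v$ share a block, a fraction $(1+o(1))2^{2-s}$ of the sets $T\ni u,v$ lie in that block. After a common rescaling, the weights are $1+o(1)$ inside the blocks and $O(1/(n\log n))$ across. Lemma 3 applies.

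*Construction for part 2.* Here $q\to0$. By Hoeffding's inequality, the following hold whp for each block $C$:

- $|C|=(1/2+o(1))n$, and each node of $C$ has $o(n)$ neighbors outside $C$;
- any $j\le k$ nodes of $C$ have $(1+o(1))|C|p^j$ common neighbors in $C$;
- every $B\subseteq C$ spans $p|B|^2/2+o(n^2)$ edges.

Counting cliques one node at a time, each edge inside a block lies in $(c_0+o(1))n^{k-2}$ cliques, where $c_0=c_0(k,p)>0$. Divide the weights by $pc_0n^{k-2}$. Inside the blocks they become $(1+o(1))a_{uv}/p$, which gives conditions 1–3 of Lemma 3.

A clique meeting both blocks has at least $k-1$ edges across. The expected number of such cliques is at most $n^kq^{k-1}=o(n^{k-1})$. By Markov's inequality, the rescaled weight across is $o(n)$ whp, and Lemma 3 applies. □

### Appendix A.7

**Proof of Theorem 4.** Put

$$\theta=\frac{p-q}{p+q},\quad N=\Big\lfloor\frac n{\log^2n}\Big\rfloor,\quad D=N\frac{p+q}2,\quad\varepsilon=d^{-1/5},\quad\ell=\Big\lceil\frac{3\log n}{\log d}\Big\rceil,\quad\Delta=\Big\lceil\frac4{\theta^2}\Big\rceil.$$

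For large $n$,

$$\varepsilon^2D\ge\log^2n,\qquad n^{-1/5}\le\varepsilon=o(1/\log n),\qquad\varepsilon^{2\ell}\le1/n,\qquad\ell=o(\log n).$$

Fix a pair $u,v$. We construct $w_{uv}$ from $O(\log n)$ disjoint $N$-subsets of $V\setminus\{u,v\}$, chosen in advance and called *cells*. Every probabilistic estimate below fails with probability $n^{-\omega(1)}$, so all of them hold simultaneously for all pairs.

Write $\langle f\rangle$ for the average of $f$ over its cell. Condition on the labels, which satisfy $|\langle x\rangle|\le n^{-1/3}$ on every cell.

For a function $f$ on a cell $X$ and a node $z\notin X$, put $Pf(z)=D^{-1}\sum_{y\in X}a_{zy}f(y)$. If $f$ is independent of these edges, then given $f$,

$$\mathbb E\,Pf(z)=\langle f\rangle+\theta x_z\langle xf\rangle.\tag{A4}$$

The Bernstein and Chernoff inequalities give, respectively,

$$Pf(z)=\mathbb E\,Pf(z)+O(\varepsilon)\qquad\text{if }\|f\|_\infty=O(1),\tag{A5}$$

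$$Pf(z)\le4\langle f\rangle+\varepsilon^2\|f\|_\infty\qquad\text{if }f\ge0.\tag{A6}$$

In particular, each node has $(1+O(\varepsilon))D$ neighbors in every cell not containing it.

Say that a matrix $Q(y,y')$ on a pair of cells has *signal $t$ and tolerance $\eta$* if its entries lie in $[0,10]$, and the averages of

$$Q,\qquad x_yQ,\qquad x_{y'}Q,\qquad x_yx_{y'}Q$$

are within $\eta$ of $1,0,0,t$, respectively.

*Step 1: A weak signal.* Take cells $X_0,\dots,X_\ell$. Let $Q(y,y')$ be $ND^{-\ell}$ times the number of paths $y=y_0,\dots,y_\ell=y'$ with $y_j\in X_j$.

To bound its entries, start with $f_\ell=N\mathbf 1_{\{y'\}}$ and put $f_{j-1}=Pf_j$ on $X_{j-1}$, so that $f_0=Q(\cdot,y')$. The degree estimate gives $\langle f_j\rangle\le(1+O(\varepsilon))^\ell\le2$. By (A6), $\|f_{j-1}\|_\infty\le8+\varepsilon^2\|f_j\|_\infty$. Hence $Q\le10$.

To find its averages, start instead with $f_\ell=1$ or $f_\ell=x$. Then $f_0(y)=N^{-1}\sum_{y'}Q(y,y')f_\ell(y')$, and the degree estimate gives $\|f_j\|_\infty\le2$. Given $f_j$, each of $\langle f_{j-1}\rangle$ and $\langle xf_{j-1}\rangle$ is a sum of independent terms of size $O(1/(ND))$, with total variance $O(1/(ND))$. Since $ND\ge n$, Bernstein's inequality and (A4) give

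$$\langle f_{j-1}\rangle=\langle f_j\rangle+O(n^{-1/3}),\qquad\langle xf_{j-1}\rangle=\theta\langle xf_j\rangle+O(n^{-1/3}).$$

So $Q$ has signal $\theta^\ell$ and tolerance $O(\ell n^{-1/3})$. Construct $\Delta$ such matrices on disjoint cells.

*Step 2: Amplification.* Suppose that matrices $Q_i$ on disjoint pairs of cells have signal $t\in[0,1]$ and tolerance $\eta=o(1)$, and depend only on edges among the cells already used. Condition on those edges. For distinct nodes $z,z'$ outside the used cells, define

$$F_i(z,z')=D^{-2}\sum_{y,y'}a_{zy}\,Q_i(y,y')\,a_{y'z'}.$$

These variables are independent for different $i$. By (A4) and two applications of (A5),

$$\mathbb EF_i=1+\theta^2t\,x_zx_{z'}+O(\eta),\qquad F_i=\mathbb EF_i+O(\varepsilon).\tag{A7}$$

Set

$$Q'(z,z')=\frac{2\prod_{i=1}^{\Delta}F_i(z,z')}{(1+\theta^2t)^\Delta+(1-\theta^2t)^\Delta}.$$

By independence, $\mathbb EQ'(z,z')=1+t'x_zx_{z'}+O(\eta)$, where

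$$t'=\tanh\big(\Delta\operatorname{artanh}(\theta^2t)\big)\ge\tanh(4t)\ge\min\{2t,1/2\}.$$

By (A7), $Q'\le3$ except with probability $n^{-\omega(1)}$. Since $Q'\le n^{O(1)}$ always, truncation at $3$ changes its mean by $n^{-\omega(1)}$.

Restrict $Q'$ to a pair of unused cells, and split its entries into $N$ perfect matchings. The entries along each matching are independent. Hoeffding's inequality, applied to the truncated entries of each matching, shows that $Q'$ has signal $t'$ and tolerance $O(\eta+n^{-1/3})$. Restricting $Q'$ to $\Delta$ disjoint pairs of unused cells supplies the next round.

After $\lceil\ell\log_2(1/\theta)\rceil$ rounds, the signal is $t\ge1/2$. The tolerance is then $e^{O(\ell)}n^{-1/3}=o(\varepsilon)$.

*Step 3: The weights.* In the last round, restrict $Q'$ to $K=\lceil2\log n/\log(1+\theta^2/2)\rceil$ pairs of cells instead of $\Delta$. Using these matrices, put

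$$w_{uv}=(1+\theta^2t)^{-K}\prod_{i=1}^KF_i(u,v).$$

Since $K\varepsilon=o(1)$, (A7) gives $w_{uv}=1+o(1)$ if $x_u=x_v$, and $w_{uv}\le n^{-2}$ otherwise. Lemma 3 yields recovery. The construction uses $O(\ell+K)=O(\log n)$ cells, as required.

Each $w_{uv}$ is a polynomial in the adjacency entries, with nonnegative coefficients that do not depend on the labels. A monomial in Step 1 involves $\ell+1$ nodes. Each round changes a bound $j$ on this number to $\Delta j+2$, and the last product changes it to $Kj+2$. The order is therefore $e^{O(\ell)}\log n$.

*Step 4: The lower bound.* For $p\le1/2$ we have $\Lambda=p/q$, so Theorem 1 gives $k^*=\Omega(\log n)$. This suffices when $\log n/\log d\le\log\log n$. Otherwise $d<n^{1/\log\log n}$, and Theorem 2 gives $\log k^*=\Omega(\log n/\log d)$. □

## References

1. Abbe, E.; Sandon, C. Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery. In Proceedings of FOCS, 2015.
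2. Zhao, C.; Al-Bashabsheh, A.; Chan, C. Game theoretic clustering for finding strong communities. *Entropy* **2024**, *26*, 268.
3. Fortunato, S.; Barthélemy, M. Resolution limit in community detection. *Proc. Natl. Acad. Sci. USA* **2007**, *104*, 36–41.
4. Flake, G.W.; Tarjan, R.E.; Tsioutsiouliklis, K. Graph clustering and minimum cut trees. *Internet Math.* **2004**, *1*, 385–408.
5. Lancichinetti, A.; Fortunato, S. Limits of modularity maximization in community detection. *Phys. Rev. E* **2011**, *84*, 066122.
6. Schaub, M.T.; Delvenne, J.-C.; Yaliraki, S.N.; Barahona, M. Markov dynamics as a zooming lens for multiscale community detection: Non clique-like communities and the field-of-view limit. *PLoS ONE* **2012**, *7*, e32210.
7. Benson, A.R.; Gleich, D.F.; Leskovec, J. Higher-order organization of complex networks. *Science* **2016**, *353*, 163–166.
8. Tsourakakis, C.E.; Pachocki, J.; Mitzenmacher, M. Scalable motif-aware graph clustering. In Proceedings of WWW, 2017; arXiv:1606.06235.
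9. Li, P.; Milenkovic, O. Submodular hypergraphs: p-Laplacians, Cheeger inequalities and spectral clustering. In Proceedings of ICML, 2018.
10. Carpentier, A.; Giraud, C.; Verzelen, N. Phase transition for stochastic block model with more than $\sqrt n$ communities. *arXiv* **2025**, arXiv:2509.15822.
11. Charikar, M.; Makarychev, K.; Makarychev, Y. Integrality gaps for Sherali–Adams relaxations. In Proceedings of STOC, 2009.
12. O'Donnell, R.; Schramm, T. Sherali–Adams strikes back. *arXiv* **2018**, arXiv:1812.09967.
13. Edwards, R.G.; Sokal, A.D. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D* **1988**, *38*, 2009–2012.
14. Massoulié, L. Community detection thresholds and the weak Ramanujan property. In Proceedings of STOC, 2014.
15. Valiant, L.G. Short monotone formulae for the majority function. *J. Algorithms* **1984**, *5*, 363–366.
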